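# Residuals-based Offline Reinforcement Learning for Rare Failures and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals-based offline reinforcement learning (RL) builds a simulator by adding resampled residuals to a fitted transition function. The simulator produces trajectories far longer and far rarer than anything in the data. We ask how far these trajectories can be trusted. From $N$ transitions of a $d$-dimensional system with an unknown noise law, we compute a stationary policy and an upper confidence bound on its true cost. At every state, up to a negligible tolerance, this bound is at most the optimal cost of a controller that knows the system but faces two perturbations at each step. The noise law changes by $\tilde O(\sqrt{d/N})$ in a Hellinger-type distance, and the state is displaced by about the regression error. The horizon enters only through its logarithm, the number of actions does not enter, and no Lipschitz condition is needed. The method can therefore certify failure probabilities exponentially smaller than $1/N$ over horizons much longer than $N$. For known lattice dynamics, we prove instance-wise lower bounds of the same form. We also show that the greedy policy of the usual residuals-based Bellman operator has no such guarantee, even after the operator is made robust.

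## I. INTRODUCTION

Offline RL is intended for applications in which experiments are dangerous. There, one usually needs to know whether a policy will fail during a long deployment. The deployment may be much longer than the log, and the acceptable risk may be much smaller than one over the length of the log. Building on residuals-based stochastic programming [2], [3], Zhu and Yu [1] proposed to fit the model $s'=f^\star(s,a)+\epsilon$ and to reuse its empirical residuals at every state-action pair. They observed that this generates states absent from the data, and they suggested a distributionally robust version as future work. We study what can be guaranteed about these unseen parts of the system.

There are three obstacles. First, additive error bounds do not resolve rare events. The guarantees in [1] control the sup-norm error of a value function under Lipschitz conditions, and the finite-sample result assumes an exponential bound for the problem with known dynamics. The value-estimation rates of [4] are also additive.

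Second, a confidence set that contains the true model is large. Certified controllers for unknown noise laws can be obtained from uncertain Markov decision processes (MDPs) that contain the true one [6], [7]. However, learning a general noise law on a grid takes a number of samples exponential in $d$. Similarly, the regret bounds of [5] involve a rank that can be as large as the noise alphabet. Sampled barrier conditions [8], [9] offer another route, which requires finding a suitable barrier function.

Third, the same residuals are used everywhere. The leave-one-out arguments behind sharp tabular bounds [10], [11] rely on independent samples at different state-action pairs. A fresh batch for every Bellman backup restores independence, but it needs more samples than the length of the horizon.

We overcome these obstacles by bisecting time. One batch of residuals fixes a value function at the middle of the horizon. The two halves are then determined, so both can be bisected with one further batch. Logarithmically many batches reach single steps. This gives the following results.

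1. Theorem 1 provides a policy $\hat\pi$ and a computable certificate $U$ with $V^{\hat\pi}\le U\le V_{\theta,w}+\tau$. Here $V_{\theta,w}$ is the optimal value of the slightly perturbed *true* system, and the tolerance $\tau$ enters the sample size only through $\log\log(1/\tau)$.
2. The method matches barrier-function bounds that could be proved with knowledge of the true system, without knowing the barrier function (Corollary 1). It also has an explicit optimality gap (Corollary 2).
3. On every lattice system and for every noise law, a certificate that tolerates undetectable state dependence of the noise must exceed a benchmark of the same form. For monotone systems, this holds in the exact i.i.d. model (Theorem 2).
4. Neither the state dependence of the perturbation nor the factor $d$ can be removed, and solving one empirical Bellman equation does not suffice (Propositions 1–3).

To our knowledge, no earlier guarantee of this form is both polynomial in $d$ and polylogarithmic in the horizon.

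Several ingredients are known. We use robust dynamic programming [13], distorted expectations [18], and Bellman inequalities as policy certificates, as in [12]. In static problems, small divergence balls give valid bounds without containing the true law [14], [15], and robust formulations are asymptotically least conservative [16]. Theorem 2 is a two-point argument in the spirit of [17]. The logarithm in Lemma 3 is the one that appears in reverse data processing [19]. The bisection is inspired by Savitch's midpoint recursion [20] and by the reuse of randomness in Nisan's generator [21].

Section II describes the model and the benchmark. Section III presents the algorithm and its guarantees. Section IV proves the lower bounds.

## II. PRELIMINARIES

### A. Discounted MDPs with Additive Noise

The state space is $\mathbb R^d$ with the sup norm, and the action space $\mathcal A$ is a compact metric space. Transitions follow
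$$s'=f^\star(s,a)+\epsilon,\qquad \|f^\star(s,a)\|\le D,$$
where $D$ is known. The known cost $c(s,a)$ lies in $[0,1]$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

The process stops after paying its cost in a known Borel set $\mathcal Z$, which may be empty. Put $\gamma_s=\gamma\mathbf 1\{s\notin\mathcal Z\}$. We write $V^\pi$ for the expected discounted cost of a policy $\pi$, and $\nu[g]=\int g\,d\nu$.

In a *failure problem*, $c$ is the indicator of a failure set contained in $\mathcal Z$. Then $V^\pi=\mathbb E\,\gamma^{t_{\rm fail}}$, which we call the *risk*. Since $\gamma^H\ge1/4$, the probability of failing within $H$ steps is at most $4V^\pi$.

### B. Offline Data and Residuals

Define $\phi(p)=\arcsin\sqrt p$ and
$$\psi_\theta(p)=\sin^2\!\big(\min\{\phi(p)+\theta,\pi/2\}\big),\qquad 
\angle(\nu,\nu')=\sup_E|\phi(\nu(E))-\phi(\nu'(E))|.$$
The *angle* $\angle$ is a Hellinger-type distance evaluated on single events. An angle $\theta$ changes a probability of order one by about $\theta$, but raises a zero probability to at most $\theta^2$.

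We observe transitions $(s_i,a_i,s_i')$, $i=1,\dots,N$, in time order. Each pair $(s_i,a_i)$ may depend arbitrarily on the past.

**Assumption 1.** There are a known family $\mathcal P$ of laws on $\mathbb R^d$, a known $\eta\ge0$, and an unknown law $\mu$ with the following property. Given the past and the current pair $(s,a)$, the noise is drawn from a Borel kernel $\mu_{s,a}\in\mathcal P$ with $\angle(\mu_{s,a},\mu)\le\eta$.

The i.i.d. model of [1] is the case $\eta=0$. The family $\mathcal P$ records prior knowledge, such as a physical range or a tail bound, and it may contain all laws. Very small risks can be certified only when $\mathcal P$ limits the damage that one unseen disturbance can do.

**Assumption 2.** Earlier data provide an estimate $\hat f$ with $\|\hat f\|\le D$, a function $b(s,a)\in[0,2D]$, and a number $\beta\in(0,D]$. With probability at least $1-\delta_0$,
$$\|\hat f-f^\star\|\le b\ \text{ everywhere},\qquad \|\hat f(s_i,a_i)-f^\star(s_i,a_i)\|\le\beta\ \text{ for all } i\le N. \tag{1}$$
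The functions $c,f^\star,\hat f,b$ are Borel and continuous in $a$.

The bound $b$ may be large wherever the data are uninformative. If $f^\star$ is known, then $b=0$ and $\beta$ is a freely chosen resolution. Under (1), each residual $\hat\epsilon_i=s_i'-\hat f(s_i,a_i)$ is within $\beta$ of the true noise $\epsilon_i$.

### C. The Robust Benchmark

Let $\Gamma(E)=\sup_{\nu\in\mathcal P}\nu(E)$. For a law $\nu$ and a Borel function $g\ge0$, define
$$\sigma_{\nu,\theta}[g]=\int_0^\infty\min\big\{\psi_\theta(\nu(g>\ell)),\ \Gamma(g>\ell)\big\}\,d\ell .$$
This functional is monotone and positively homogeneous. It satisfies $\sigma_{\nu,\theta}[g+x]=\sigma_{\nu,\theta}[g]+x$ for constants $x\ge0$. The layer-cake formula gives
$$\nu'[g]\le\sigma_{\nu,\theta}[g]\quad\text{whenever }\nu'\in\mathcal P\text{ and }\angle(\nu',\nu)\le\theta. \tag{2}$$

For bounded $V\ge0$ and $w>0$, put
$$V^{[w]}(x)=\sup_{\|u\|<w}V(x+u),\qquad R_{\nu,\theta}V(y,w)=\sigma_{\nu,\theta}\big[V^{[w]}(y+\cdot)\big].$$
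Given an angle $\theta$ and a positive function $w(s,a)$, the benchmark operator is
$$(T_{\theta,w}V)(s)=\inf_{a\in\mathcal A}\big\{c(s,a)+\gamma_sR_{\mu,\theta}V(f^\star(s,a),w(s,a))\big\}.$$
It describes a controller that knows $f^\star$ and $\mu$. An opponent changes the noise law by the angle $\theta$ and then moves the state by less than $w(s,a)$.

The operator is monotone, and $T_{\theta,w}(V+x)=T_{\theta,w}V+\gamma_sx$. It is therefore a $\gamma$-contraction, with a fixed point $V_{\theta,w}$ taking values in $[0,H]$. Iterating it shows that, for bounded $W\ge0$ and a constant $x\ge0$,
$$T_{\theta,w}W\le W+x\quad\Longrightarrow\quad V_{\theta,w}\le W+Hx. \tag{3}$$

## III. RESIDUALS-BASED OFFLINE RL BY BISECTION

Fix $\delta,\tau\in(0,1)$ and set
$$m=\lceil\log_2(H\ln(H/\tau))\rceil,\quad L=2^m,\quad K=2m+5,\quad n=\lfloor N/(m+2)\rfloor,$$
$$\Lambda=(d+1)\ln\frac{4D}{\beta}+\ln\frac{8NLK}{\delta},\qquad \Delta=\eta+2\sqrt{\Lambda/n}.$$
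We assume $n\ge1$. Split the data into consecutive batches $j=0,\dots,m+1$ of size $n$, and let $\hat\mu_j$ be the empirical law of the residuals in batch $j$. The notation $\tilde O$ hides factors polylogarithmic in $N$, $H$, $D/\beta$, $1/\delta$ and $\ln(1/\tau)$.

### A. A Ladder of Residuals-based Bellman Operators

For $k=1,\dots,K$, define
$$(\hat Q_{j,k}V)(s,a)=c(s,a)+\gamma_sR_{\hat\mu_j,k\Delta}V\big(\hat f(s,a),\,b(s,a)+3k\beta\big),$$
and let $\hat T_{j,k}V=\min_a\hat Q_{j,k}V$. For the analysis, define $Q_k$ and $T_k$ in the same way with $\mu$ in place of $\hat\mu_j$. All these operators are monotone in $V$ and nondecreasing in $k$, and they preserve the range $[0,H]$.

The empirical operator is a rank-weighted version of the one in [1]. For example, suppose $\mathcal P$ contains all laws, and let $g_{(1)}\ge\dots\ge g_{(n)}$ be the values of $g$ at the residuals. Then
$$\sigma_{\hat\mu_j,\theta}[g]=\psi_\theta(0)\sup g+\sum_{i=1}^n\big(\psi_\theta(\tfrac in)-\psi_\theta(\tfrac{i-1}n)\big)g_{(i)}.$$

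We next check that the minima exist. Because the balls are open, $V^{[w]}(x)$ is lower semicontinuous in $(x,w)$ for every $V$. By Fatou's lemma, so is $R_{\nu,\theta}V(y,w)$ in $(y,w)$. Hence $\hat Q_{j,k}V$ and $Q_kV$ are Borel and lower semicontinuous in $a$. For such functions and compact metric $\mathcal A$, the minimum is Borel and is attained by a Borel selector [22]. The operators depend on $V$ only through its suprema over rational boxes, so all objects below are universally measurable in the data.

The first lemma controls all level sets of one function.

**Lemma 1.** Suppose Assumption 1 holds. Let $g$ be a Borel function determined before a batch begins, and let $\mu_n$ be the empirical law of the true noises in that batch. For $x\ge n^{-1/2}$, with conditional probability at least $1-4ne^{-nx^2}$,
$$|\phi(\mu_n(g>\ell))-\phi(\mu(g>\ell))|\le\eta+2x\quad\text{for all }\ell .$$

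*Proof.* Fix a Borel set $E$. Each noise falls in $E$ with conditional probability at most $p=\psi_\eta(\mu(E))$. Iterating the bound on the moment generating function gives the Chernoff bound $\mathbb P(\mu_n(E)\ge q)\le e^{-n\,\mathrm{kl}(q,p)}$ for $q\ge p$. By Jensen's inequality,
$$\mathrm{kl}(q,p)\ge-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\ln\cos(\phi(q)-\phi(p))\ge(\phi(q)-\phi(p))^2.$$
Thus, except with probability $e^{-nx^2}$,
$$\phi(\mu_n(E))\le\phi(\mu(E))+\eta+x. \tag{4}$$

For $1\le i\le\lceil\pi/(2x)\rceil$, let $E_i$ be the union of the sets $\{g>\ell\}$ with $\phi(\mu(g>\ell))\le ix$. These sets are nested, so $\phi(\mu(E_i))\le ix$. There are at most $2n$ indices $i$, and we apply (4) to each $E_i$.

Given $\ell$, take the least $i\ge1$ with $\phi(\mu(g>\ell))\le ix$. Then
$$\phi(\mu_n(g>\ell))\le ix+\eta+x\le\phi(\mu(g>\ell))+\eta+2x.$$
The same argument for the nested sets $\{g\le\ell\}$ gives the other direction, because $\phi(1-p)=\pi/2-\phi(p)$. ∎

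Call $V$ *good for batch $j$* if, at all $(s,a)$ and for all $1\le k<K$,
$$Q_kV\le\hat Q_{j,k+1}V\qquad\text{and}\qquad\hat Q_{j,k}V\le Q_{k+1}V. \tag{5}$$
For a good function, passing between the true and empirical laws costs one rung of the ladder.

**Lemma 2.** Suppose Assumptions 1 and 2 hold, and let $V:\mathbb R^d\to[0,H]$ be determined before batch $j$. The probability that (1) holds and $V$ is not good for batch $j$ is at most $4nK(4D/\beta)^{d+1}e^{-\Lambda}$.

*Proof.* Write $E_\ell(y,w)=\{e:V^{[w]}(y+e)>\ell\}$. Apply Lemma 1 with $x=\sqrt{\Lambda/n}$ to all functions $V^{[w']}(y'+\cdot)$ with
$$y'\in\beta\mathbb Z^d,\quad\|y'\|\le D+\beta/2,\qquad w'\in\beta\mathbb Z\cap(0,2D+3K\beta].$$
There are at most $K(4D/\beta)^{d+1}$ of them. Suppose all the resulting conclusions hold, together with (1).

Fix $(s,a)$ and $k<K$. Put $y=\hat f(s,a)$ and $w=b(s,a)+3k\beta$. Choose grid points with $\|y'-y\|\le\beta/2$ and $w+\beta/2\le w'<w+3\beta/2$. Since $\|\hat\epsilon_i-\epsilon_i\|\le\beta$, inclusions between balls give
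$$\mu(E_\ell(y,w))\le\mu(E_\ell(y',w')),\qquad \mu_n(E_\ell(y',w'))\le\hat\mu_j(E_\ell(y,w+3\beta)),$$
$$\hat\mu_j(E_\ell(y,w))\le\mu_n(E_\ell(y',w'+\beta)),\qquad \mu(E_\ell(y',w'+\beta))\le\mu(E_\ell(y,w+3\beta)).$$
Lemma 1 joins the two inequalities in each line. Hence, for every $\ell$,
$$\phi\big(\mu(E_\ell(y,w))\big)\le\phi\big(\hat\mu_j(E_\ell(y,w+3\beta))\big)+\Delta,$$
and the same holds with $\mu$ and $\hat\mu_j$ exchanged.

Now $\phi(p)\le\phi(q)+\Delta$ implies $\psi_{k\Delta}(p)\le\psi_{(k+1)\Delta}(q)$. Also, $\Gamma(E_\ell(y,w))$ is nondecreasing in $w$. Integrating over $\ell$ proves (5). ∎

### B. Algorithm and Finite Sample Guarantee

Lemma 2 does not apply to the iterates of $\hat T_{j,k}$, because they depend on batch $j$. These iterates can still be trapped between iterates of $T_{k-1}$ and $T_{k+1}$. That controls values over any number of steps, but a policy guarantee requires a *one-step* inequality. Algorithm 1 halves the number of steps with each batch. The index of $U_t$ counts the steps that remain.

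> **Algorithm 1: Bisected residuals-based value iteration.**
> Write $L_j=L/2^j$ and $k_j=K-1-2j$.
> 1. Set $U_0\equiv H$ and $U_L=(\hat T_{0,k_0})^{L}U_0$.
> 2. For $j=1,\dots,m$ and each $t\in\{0,2L_j,\dots,L-2L_j\}$, set $U_{t+L_j}=(\hat T_{j,k_j})^{L_j}U_t$.
> 3. Return $U=\min_{0\le t\le L}U_t$ and a Borel policy $\hat\pi(s)\in\arg\min_a(\hat Q_{m+1,2}U)(s,a)$.

The algorithm performs $O(mL)$ Bellman backups, a factor $O(m)$ more than value iteration run to accuracy $\tau$.

**Theorem 1 (Finite sample guarantee).** Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta-\delta_0$,
$$V^{\hat\pi}(s)\le U(s)\le V_{\theta,w}(s)+\tau\qquad\text{for all }s\in\mathbb R^d, \tag{6}$$
where
$$\theta=K\Delta=K\eta+O\big(\sqrt{m^3\Lambda/N}\big),\qquad w(s,a)=2b(s,a)+3K\beta .$$

*Proof.* *Step 1: the good event.* For each level $j\le m$ and each function $U_t$ from which that level starts an iteration, consider
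$$(T_{k_j-1})^iU_t\quad\text{and}\quad(T_{k_j+1})^iU_t,\qquad 0\le i<L_j .$$
These functions involve the unknown law $\mu$, but they are determined before batch $j$. There are at most $2L$ of them per level. Likewise, $U$ is determined before batch $m+1$.

By Lemma 2, (1) holds and all these functions are good for their respective batches, except with probability
$$\delta_0+2L(m+2)\cdot4nK(4D/\beta)^{d+1}e^{-\Lambda}\le\delta_0+\delta.$$
We work on this event from now on.

*Step 2: trapping the iterates.* Write $k=k_j$ and $\hat T=\hat T_{j,k}$. We claim that
$$(T_{k-1})^iU_t\le\hat T^iU_t\le(T_{k+1})^iU_t,\qquad0\le i\le L_j. \tag{7}$$
The case $i=0$ is trivial. If (7) holds for some $i<L_j$, then monotonicity and (5) give
$$\hat T^{i+1}U_t\le\hat T(T_{k+1})^iU_t\le(T_{k+1})^{i+1}U_t,$$
$$\hat T^{i+1}U_t\ge\hat T(T_{k-1})^iU_t\ge(T_{k-1})^{i+1}U_t.$$
This uses (5) only for functions listed in Step 1.

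*Step 3: bisection.* We show by induction on $j$ that
$$U_{t+L_j}\ge(T_{k_j-1})^{L_j}U_t\quad\text{for all }t\in\{0,L_j,\dots,L-L_j\}. \tag{8}$$
For $j=0$, this is (7). Let $j\ge1$, and let $t<L$ be a multiple of $2L_j$. The lower bound in (7) proves (8) on the first half of $[t,t+2L_j]$. For the second half, note that $k_{j-1}-1=k_j+1$. Therefore
$$U_{t+2L_j}\overset{(a)}{\ge}(T_{k_j+1})^{L_j}(T_{k_j+1})^{L_j}U_t\overset{(b)}{\ge}(T_{k_j+1})^{L_j}U_{t+L_j}\ge(T_{k_j-1})^{L_j}U_{t+L_j},$$
where (a) is the induction hypothesis and (b) is the upper bound in (7).

*Step 4: a stationary certificate.* Since $L_m=1$ and $k_m=4$, (8) gives $T_3U_t\le U_{t+1}$ for every $t<L$. Hence $T_3U\le U_{t+1}$ for every $t<L$. Also $T_3U\le H=U_0$. Taking the minimum yields $T_3U\le U$.

Let $a=\hat\pi(s)$. Then
$$c(s,a)+\gamma_s\,\mu_{s,a}\big[U(f^\star(s,a)+\cdot)\big]\le Q_1U(s,a)\le\hat Q_{m+1,2}U(s,a)=\hat T_{m+1,2}U(s)\le T_3U(s)\le U(s).$$
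The first inequality follows from (1), (2) and $\eta\le\Delta$. The second and third follow from (5). Iterating this inequality along the trajectory of $\hat\pi$ gives $V^{\hat\pi}\le U$.

*Step 5: comparison with the benchmark.* By (1), the ball of radius $b+3K\beta$ around $\hat f+e$ lies in the ball of radius $w$ around $f^\star+e$. Thus $T_K\le T_{\theta,w}$. Using (7) at level $0$,
$$U\le U_L\le(T_{\theta,w})^LU_0\le V_{\theta,w}+\gamma^LH\le V_{\theta,w}+\tau.\qquad∎$$

For $\eta=0$, the angle is $\tilde O(\sqrt{d/N})$. With the other parameters fixed, it tends to zero whenever $\ln H=o(N^{1/4})$.

### C. Rare Failures and the Optimality Gap

When the model is known, the classical way to prove a small risk is to exhibit a stochastic barrier function [23]. Algorithm 1 matches such a proof without being given the function or its controller.

**Corollary 1 (Rare failures).** Consider a failure problem. Let $\Phi>0$ be a function such that $\ln\Phi$ is $L_\Phi$-Lipschitz and $\Phi\ge1$ on the failure set. Let $\alpha\in(0,1]$, $\zeta\ge0$ and $G\ge1$. Suppose that every $s\notin\mathcal Z$ with $\Phi(s)<1$ has an action $a$ for which $g=\Phi(f^\star(s,a)+\cdot)$ satisfies
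$$\mu[g]\le(1-\alpha)\Phi(s)+\zeta,\qquad\sup_{\nu\in\mathcal P}\nu[g^4]\le G^4\Phi(s)^4,\qquad L_\Phi\, w(s,a)\le\alpha/2.$$
If $\theta\le\alpha/(8G)$, then (6) implies
$$V^{\hat\pi}\le U\le\Phi+2\zeta H+\tau .$$

*Proof.* Fix such a pair $(s,a)$. Let $p=\mu(g>\ell)$ and $q=\min\{\psi_\theta(p),\Gamma(g>\ell)\}$. Since $\sqrt q\le\sqrt p+\theta$, we have $q\le p+2\theta\sqrt q$. Markov's inequality gives $\sqrt q\le\min\{1,(G\Phi(s)/\ell)^2\}$. Integrating over $\ell$,
$$\sigma_{\mu,\theta}[g]\le\mu[g]+4\theta G\Phi(s)\le(1-\alpha/2)\Phi(s)+\zeta .$$

Put $W=\min\{1,\Phi+2\zeta H\}$. Then $W^{[w(s,a)]}\le e^{\alpha/2}\Phi+2\zeta H$. Using $e^{\alpha/2}(1-\alpha/2)\le1$, $e^{\alpha/2}\le2$ and $\gamma(1+H)\le H$, we obtain
$$T_{\theta,w}W(s)\le\gamma\big(\Phi(s)+2\zeta+2\zeta H\big)\le\Phi(s)+2\zeta H.$$
Moreover, $T_{\theta,w}W\le1$ everywhere, and it vanishes at terminal states outside the failure set. Hence $T_{\theta,w}W\le W$, and (3) applies. ∎

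For $\eta=0$, the condition on $\theta$ needs $\tilde O(dG^2/\alpha^2)$ residuals, however small $\Phi(s)$ and $\zeta$ are. The error bound $b$ matters only at the actions used by the barrier controller.

For example, let failure mean $\|s\|\ge r$. Suppose some controller keeps the increments of $\|s\|$ bounded for all laws in $\mathcal P$, and gives them a fixed negative mean outside a fixed ball. Then $\Phi(s)=e^{\lambda(\|s\|-r)}$ qualifies for a small constant $\lambda$, once $w$ is below a constant. With $\tau=e^{-r}$, the certified risk from the origin is $He^{-\Omega(r)}$. The number of residuals needed is only polylogarithmic in $r$ and $H$.

For the remaining results, we compare the angle with the Hellinger distance $\mathrm{Hel}(\nu,\nu')=\|\sqrt{d\nu}-\sqrt{d\nu'}\|_2$. Let $\lambda_\theta$ be the law on $[0,1]$ with distribution function $\psi_\theta$, so that $\lambda_0$ is uniform. Put $h(\theta)=2\theta\sqrt{\ln(2/\theta)}$.

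**Lemma 3.** For $0<\theta\le1/2$, we have $\angle(\lambda_\theta,\lambda_0)\le\theta$ and $\mathrm{Hel}(\lambda_\theta,\lambda_0)\le h(\theta)$. Moreover, for every bounded Borel $g\ge0$,
$$\sigma_{\mu,\theta}[g]\le\mu[g]+2h(\theta)\sqrt{\mathrm{Var}_\mu g}+h(\theta)^2\sup g. \tag{9}$$

*Proof.* Substitute $u=\sin^2x$. Then $\lambda_0$ has density $p(x)=\sin2x$ on $(0,\pi/2)$. The law $\lambda_\theta$ has an atom of mass $\sin^2\theta$ at zero and density $q(x)=\sin(2x+2\theta)$ on $(0,\pi/2-\theta)$.

The ratio $q/p=\cos2\theta+\sin2\theta\cot2x$ is decreasing. Thus $\psi_\theta$ is concave, and $\lambda_\theta(E)\le\psi_\theta(\lambda_0(E))$ for every $E$. Applying this to $E$ and its complement bounds the angle.

Next,
$$(\sqrt q-\sqrt p)^2\le\frac{(q-p)^2}{q+p}\le\frac{2\sin^2\theta}{\cos\theta\,\sin(2x+\theta)}.$$
The atom and the interval $(\pi/2-\theta,\pi/2)$ each contribute $\sin^2\theta$. Therefore
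$$\mathrm{Hel}^2(\lambda_\theta,\lambda_0)\le2\sin^2\theta+\frac{2\sin^2\theta}{\cos\theta}\ln\cot\frac\theta2\le4\theta^2\ln\frac2\theta .$$

Finally, let $\bar g(u)=\int_0^{\sup g}\mathbf 1\{u\le\mu(g>\ell)\}\,d\ell$. Its law under $\lambda_0$ is the law of $g$ under $\mu$, and Fubini's theorem gives $\sigma_{\mu,\theta}[g]\le\lambda_\theta[\bar g]$. Integrate $\bar g-\mu[g]$ against
$$d\lambda_\theta-d\lambda_0=2\sqrt{d\lambda_0}\,\big(\sqrt{d\lambda_\theta}-\sqrt{d\lambda_0}\big)+\big(\sqrt{d\lambda_\theta}-\sqrt{d\lambda_0}\big)^2.$$
The Cauchy–Schwarz inequality then gives (9). ∎

**Corollary 2 (Optimality gap).** Let $\eta=0$ and $\theta\le1/2$. Let $\pi$ be any stationary deterministic policy whose value is $L_V$-Lipschitz, and put $\bar w=\sup_sw(s,\pi(s))$. Then (6) implies
$$V^{\hat\pi}\le V^\pi+4h(\theta)H^{3/2}+HL_V\bar w+\tau .$$

*Proof.* Write $h=h(\theta)$. The claim is trivial unless $h\sqrt H\le1/2$. Put $\kappa=h/\sqrt H$ and $\chi(v)=v-\kappa v^2$, which is nondecreasing and 1-Lipschitz on $[0,H]$. Let $W=\chi\circ V^\pi$.

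Fix $s$ and $a=\pi(s)$. Let $v$ and $\varsigma^2$ be the mean and variance of $V^\pi(f^\star(s,a)+\epsilon)$. By (9),
$$R_{\mu,\theta}W(f^\star(s,a),w(s,a))\le\chi(v)-\kappa\varsigma^2+2h\varsigma+h^2H+L_V\bar w\le\chi(v)+\tfrac32h\sqrt H+L_V\bar w.$$
Since $V^\pi(s)=c(s,a)+\gamma_sv$, we have $V^\pi(s)^2-\gamma_sv^2\le V^\pi(s)^2-(\gamma_sv)^2\le2H$. This gives $c(s,a)+\gamma_s\chi(v)\le W(s)+2h\sqrt H$.

Hence $T_{\theta,w}W\le W+4h\sqrt H+L_V\bar w$. Apply (3) and use $W\le V^\pi$. ∎

The hypotheses of [1] make the optimal value Lipschitz. In that case, $\tilde O(dH^3/\varepsilon^2)$ residuals give an $\varepsilon$-optimal policy, up to the regression term, for every $\varepsilon\in(0,H]$.

## IV. LOWER BOUNDS

We isolate the cost of the unknown noise law by considering *lattice systems*. In such a system, $\mathcal A$ is finite, $f^\star$ is known and takes values in $\mathbb Z^d$, and $D\ge1$. The family $\mathcal P$ consists of all laws on a finite set $\mathcal E\subset\mathbb Z^d$. The objects $f^\star$, $c$ and $\mathcal Z$ depend on the state only through its rounding to $\mathbb Z^d$.

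With $b=0$ and $\beta=1/(6K)$, we have $w=1/2$, so the displacement has no effect. We write $V_\theta$ for the benchmark. A procedure that returns $(\hat\pi,U)$ is *valid* in an environment if $V^{\hat\pi}\le U$ on $\mathbb Z^d$ with probability at least $0.9$. The results below hold for every logging rule.

### A. Instance-wise Optimality

Call a lattice system *monotone* if three conditions hold in the coordinatewise order:

- $\mathcal E$ is totally ordered.
- $f^\star$ and $c$ are nondecreasing in the state.
- Either $\mathcal Z=\emptyset$ or $c=\mathbf 1_{\mathcal Z}$.

Let $\theta_N\in(0,1/2]$ solve $h(\theta_N)=1/(3\sqrt N)$, so that $\theta_N\asymp(N\ln 2N)^{-1/2}$.

**Theorem 2 (Lower bound on every certificate).** Fix a lattice system, a law $\mu\in\mathcal P$, and a procedure that uses $N$ transitions. Suppose that one of the following holds.

(a) The procedure is valid whenever Assumption 1 holds with $\eta=\theta_N$.

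(b) The system is monotone, and the procedure is valid for every i.i.d. noise law in $\mathcal P$.

Then, when the noise is i.i.d. with law $\mu$, we have $U\ge V_{\theta_N}$ on $\mathbb Z^d$ with probability at least $1/2$.

*Proof.* Write $\vartheta=\theta_N$. For each $(s,a)$, list $\mathcal E$ as $e_1,e_2,\dots$ so that $g=V_\vartheta(f^\star(s,a)+\cdot)$ is nonincreasing along the list. Map $u\in[0,1]$ to the first $e_i$ with $\mu\{e_1,\dots,e_i\}\ge u$. This map sends $\lambda_0$ to $\mu$. It sends $\lambda_\vartheta$ to a law $\nu_{s,a}$ with
$$\nu_{s,a}\{e_1,\dots,e_i\}=\psi_\vartheta(\mu\{e_1,\dots,e_i\}),\qquad i\ge1.$$

The sets $\{g>\ell\}\cap\mathcal E$ are initial segments of the list, so $\nu_{s,a}[g]=\sigma_{\mu,\vartheta}[g]$. Thus $V_\vartheta$ solves the ordinary Bellman optimality equation of the environment with noise laws $\nu_{s,a}$. Every policy costs at least $V_\vartheta$ in that environment.

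Neither distance increases under a measurable map. Lemma 3 therefore gives $\angle(\nu_{s,a},\mu)\le\vartheta$ and $\mathrm{Hel}(\nu_{s,a},\mu)\le h(\vartheta)$. In case (b), value iteration from zero shows that $V_\vartheta$ is nondecreasing. One list then serves for all $(s,a)$, and the new noise is i.i.d. In both cases the procedure is valid in the new environment, so there $U\ge V_\vartheta$ with probability at least $0.9$.

Conditioning on one transition at a time, the Hellinger affinity between the two laws of the data is at least $(1-h(\vartheta)^2/2)^N$. Their total variation distance is therefore at most $\sqrt N\,h(\vartheta)=1/3$. Since $0.9-1/3>1/2$, the claim follows. ∎

With $\eta=\theta_N$, the angle in Theorem 1 exceeds the unavoidable one by a factor $\tilde O(\sqrt d)$. On monotone systems, Algorithm 1 with $\eta=0$ matches, up to $\tau$, any valid procedure that uses $N/\tilde O(d)$ transitions. This holds for each $\mu$, even if the competing procedure was designed for that $\mu$.

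As an example, take a buffer with $f^\star(s)=\min\{\max\{s,0\},r\}-1$, noise in $\{0,2\}$, and failure at $s\ge r$. The benchmark is the same buffer with arrival probability $p=\psi_\theta(\mu\{2\})$. For $p<1/2$, the direct path and the gambler's ruin formula give
$$(\gamma p)^r\le V_\theta(0)\le H\big(p/(1-p)\big)^r.$$
If $\mu\{2\}=0$ and $r,H$ are fixed, the smallest certifiable risk is thus $N^{-r+o(1)}$. Algorithm 1 attains it with $\tau=N^{-r}$.

### B. Necessity of the Remaining Features

In the following examples, the state consists of a memory and the latest disturbance, both coded as integers. The map $f^\star$ writes the new memory and resets the last coordinate to zero. The noise acts only on that coordinate. In this way, any finite automaton driven by the disturbances is a lattice system.

The opponent in our benchmark may choose a different law at each state. This cannot be avoided in general, even when the noise is known to be exactly i.i.d.

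**Proposition 1.** For all $N,k\ge1$, there are a lattice failure problem, a state $s_0$ and a law $\mu$ with the following properties. The dimension is $2$, and $D$ and $H$ are polynomial in $N$ and $k$. Every i.i.d. law within angle $1/4$ of $\mu$ has risk at most $(3/4)^k$ from $s_0$. Yet every procedure valid for all i.i.d. laws has $U(s_0)\ge1/2$ with probability at least $0.8$ under $\mu$.

*Proof.* Let $M=5N^2$ and $H=2k(M+1)$. Let $\mu$ be uniform on the pairs $(i,z)\in\{1,\dots,M\}\times\{0,1\}$. There is one action, and the system plays rounds.

In each round, it stores a fresh disturbance $(i,z)$ and waits for the next disturbance with index $i$. If the two bits differ, it stops safely. Otherwise the round is lost. Failure occurs after $k$ lost rounds.

Under an i.i.d. law $\nu$, a round is lost with probability at most $\sum_i\max_z\nu(i,z)$. This is the $\nu$-measure of a set of $\mu$-measure $1/2$. It is therefore at most $3/4$ when $\angle(\nu,\mu)\le1/4$.

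For $\xi\in\{0,1\}^M$, let $\mu_\xi$ be uniform on the pairs $(i,\xi_i)$. Under $\mu_\xi$, every round is lost and $\mathbb E\,t_{\rm fail}=k(M+1)$. The risk is at least $1-\mathbb E\,t_{\rm fail}/H=1/2$, so $U(s_0)\ge1/2$ with probability at least $0.9$.

If $\xi$ is uniformly random, then $N$ draws from $\mu_\xi$ can be coupled to equal $N$ draws from $\mu$ unless an index repeats. A repeat has probability at most $N^2/(2M)=0.1$. ∎

The factor $d\ln D$ in $\theta^2$ is also necessary. The proof adapts the classical PAC lower bound of [24].

**Proposition 2.** Let $d,D\ge2$ and $k=(d-1)\lfloor\log_2D\rfloor\le2N$. There is a lattice failure problem with a state $s_0$ such that, for every procedure, some i.i.d. law has the following two properties. First, $V_\theta(s_0)\le\theta^2$ for all $\theta$. Second, $V^{\hat\pi}(s_0)\ge k/(32N)$ with probability at least $1/7$.

*Proof.* At $s_0$, the controller writes a string $a\in\{0,1\}^k$ into the $d-1$ memory coordinates. The process stops after one disturbance. It fails if that disturbance is a pair $(i,z)$ with $z\ne a_i$.

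For $\xi\in\{0,1\}^k$, give each pair $(i,\xi_i)$ probability $1/(2N)$, and put the remaining mass on a harmless symbol. The action $a=\xi$ shows that $V_\theta(s_0)\le\psi_\theta(0)\le\theta^2$.

Let $\xi$ be uniformly random. Each index is absent from the data with probability at least $1/2$. The fraction $X$ of wrong bits in $\hat\pi(s_0)$ therefore has mean at least $1/4$, and so $\mathbb P(X\ge1/8)\ge1/7$. The same bound then holds for some fixed $\xi$. The risk equals $\gamma Xk/(2N)$, which proves the claim. ∎

Finally, consider the natural alternative to bisection. The *one-batch method* with angle $\vartheta$ replaces $\mu$ in the benchmark operator by the empirical law $\hat\mu$ of all $N$ residuals. It returns the fixed point $\hat V$ and a greedy policy. At $\vartheta=0$, this is the operator of [1] with exact regression.

**Proposition 3.** For all $N\ge1$ and $H\ge2$, there is a lattice system with $d=2$, $D=O(NH)$, i.i.d. noise and a state $s_0$, such that $V_\theta\le1$ for every $\theta$ and the following holds. With probability at least $1-2e^{-N/8}$, for every $\vartheta\in[0,\pi/12]$, the one-batch method has $\hat V\le1$, while its policy has true cost at least $H/(150N)$ from $s_0$.

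*Proof.* Let $M=\lceil NH\rceil$. The disturbance is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,M\}$. In a search state with latest disturbance $i$, there are two actions:

- *Waiting* costs $1/(100N)$ and leads to a new search state.
- *Committing* draws one more disturbance $e$ and stops with cost $\mathbf 1\{e\notin\{0,i\}\}$.

Immediate commitment shows that $V_\theta\le1$ and $\hat V\le1$. Let $s_0$ be the search state with $i=0$.

Let $S$ be the set of nonzero values in the data, and let $p=\hat\mu(S)$. By Hoeffding's inequality, $p\in[1/4,3/4]$ with the stated probability. Then $x=\phi(p)\in[\pi/6,\pi/3]$, so
$$\psi_\vartheta'(p)=\frac{\sin(2x+2\vartheta)}{\sin2x}\ge\frac12,\qquad\psi_\vartheta(1-p)\le\sin^2\frac{5\pi}{12}<\frac{14}{15}.$$

For $i\notin S$, the empirical value of committing is $C=\gamma\psi_\vartheta(p)$. For $i\in S$, it is at most $\gamma\psi_\vartheta(p-1/N)\le C-1/(4N)$, by concavity. The empirical value of waiting is therefore at most
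$$\frac1{100N}+C-\frac{1-\psi_\vartheta(1-p)}{4N}\le C+\frac1{100N}-\frac1{60N}<C.$$

Hence the greedy policy waits until it sees a value in $S$. In the true system, this has probability at most $N/(2M)\le1/(2H)$ per step. The true cost is at least
$$\frac1{100N}\sum_{t\ge0}\gamma^t\Big(1-\frac1{2H}\Big)^t\ge\frac H{150N}.\qquad∎$$

The one-batch policy waits for its own training data to recur. On the same system, Theorem 1 bounds the cost of Algorithm 1 by $1+\tau$.

## V. CONCLUSIONS

Resampled residuals can support guarantees about events much rarer, and horizons much longer, than the log. With logarithmically many batches, they yield a policy whose certified cost is at most that of robust control of the true system, with a perturbation of angle $\tilde O(\sqrt{d/N})$ and a displacement set by the regression error. On lattice systems, a benchmark of this form is unavoidable in the senses of Theorem 2 and Propositions 1 and 2.

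Three questions remain open. Our lower bounds take $f^\star$ as known, so they do not show that the dependence on the regression error is optimal. Algorithm 1 uses exact Bellman backups, whose cost can be exponential in $d$, and we have not analyzed a version with function approximation. Finally, we do not know whether the remaining logarithmic dependence on the horizon can be removed.

## REFERENCES

[1] Q. Zhu and X. Yu, "Residuals-based offline reinforcement learning," arXiv:2604.01378, 2026.

[2] R. Kannan, G. Bayraksan, and J. R. Luedtke, "Data-driven sample average approximation with covariate information," *Oper. Res.*, 2025.

[3] G.-Y. Ban, J. Gallien, and A. J. Mersereau, "Dynamic procurement of new products with covariate information: The residual tree method," *Manuf. Serv. Oper. Manag.*, 2019.

[4] S. Wang, J. Meng, N. Si, J. Blanchet, and Z. Zhou, "Learning optimal distributionally robust stochastic control in continuous state spaces," arXiv:2406.11281.

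[5] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557.

[6] T. Badings et al., "Sampling-based robust control of autonomous systems with non-Gaussian noise," arXiv:2110.12662.

[7] I. Gracia, L. Laurenti, M. Mazo Jr., A. Abate, and M. Lahijanian, "Temporal logic control for nonlinear stochastic systems under unknown disturbances," arXiv:2412.11343.

[8] T. Wu, D. Wagner, C.-H. L. Ong, and B. Xue, "PAC finite-time safety guarantees for stochastic systems with unknown disturbance distributions," arXiv:2603.01918, 2026.

[9] T. Wu, C.-H. L. Ong, and B. Xue, "PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions," arXiv:2611.28676, 2026.

[10] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," in *COLT*, 2020.

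[11] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Breaking the sample size barrier in model-based reinforcement learning with a generative model," *Oper. Res.*, 2024.

[12] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye, "Near-optimal time and sample complexities for solving Markov decision processes with a generative model," in *NeurIPS*, 2018.

[13] G. N. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, 2005.

[14] H. Lam, "Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization," *Oper. Res.*, 2019.

[15] J. C. Duchi, P. W. Glynn, and H. Namkoong, "Statistics of robust optimization: A generalized empirical likelihood approach," *Math. Oper. Res.*, 2021.

[16] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Manag. Sci.*, 2021.

[17] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

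[18] M. E. Yaari, "The dual theory of choice under risk," *Econometrica*, 1987.

[19] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, 2024.

[20] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, 1970.

[21] N. Nisan, "Pseudorandom generators for space-bounded computation," *Combinatorica*, 1992.

[22] L. D. Brown and R. Purves, "Measurable selections of extrema," *Ann. Statist.*, 1973.

[23] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[24] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inf. Comput.*, 1989.
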